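# What Tempering Computes: GLoMAP Draws the Single-Linkage Dendrogram

Claude

*Autonomous unpublished manuscript*

## Abstract

The visualization method GLoMAP of Kim and Wang lowers a temperature $\tau$ while it optimizes. In their experiments, this makes global structure appear before local structure, starting from random noise. We determine which structure the tempered loss produces. For every dataset, temperature and embedding dimension, all pairwise distances in an optimal embedding are given, on a logarithmic scale, by the single-linkage dendrogram of the data. The error is $O(\tau\log N)$, where $N$ is an effective number of cells at resolution $\tau$ and need not grow with the sample size. This order is optimal. When the embedding dimension exceeds $2b+2$, where $b$ is the kernel exponent, the same law holds at every local minimizer. For the default kernel, this means dimension at least four. Below the threshold the law fails, even under arbitrarily slow cooling. In the plane, it is restored at low temperature when the merge heights of the dendrogram are distinct.

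## 1 Introduction

A visualization is useful to the extent that one knows what its distances mean. For classical scaling this is clear from the objective. For t-SNE (van der Maaten & Hinton, 2008) and UMAP (McInnes et al., 2018) it is not, and the gaps between displayed clusters can depend on the initialization (Kobak & Linderman, 2021).

Kim and Wang (2024) address this difficulty with GLoMAP. They compute a shortest-path metric $\hat d_{\rm glo}$, fit the affinities $\exp(-\hat d_{\rm glo}/\tau)$ with a UMAP-type loss, and decrease $\tau$ during the optimization. They report that macro, meso and micro clusters appear in turn, and that a random initialization is enough. Both findings are empirical.

This paper asks: *Which hierarchy does tempering reveal, and when is it independent of the initialization?* Some tree must emerge, because the logarithm of a Euclidean distance satisfies the ultrametric inequality up to an additive constant. It is less clear which tree emerges. It is also unclear why a loss that averages over $n^2$ pairs should control each individual pair, or why its local minimizers should agree.

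Our contributions are the following.

1. Every global minimizer displays the single-linkage ultrametric of $\hat d_{\rm glo}$, uniformly over all pairs (Theorem 1(a)). No cluster or manifold assumption is made, and the error has optimal order (Example 2).
2. In dimension $d>2b+2$, the same holds at every local minimizer (Theorem 1(b)). It therefore holds for gradient flow from almost every initialization (Corollary 2).
3. In every dimension $d<2b+2$, there are data on which this fails, and slow cooling does not repair the failure (Theorem 2).
4. In every dimension $d\ge2$, all local minimizers display the dendrogram once $\tau\log n$ is small compared with the gaps between its merge heights (Theorem 3).

Section 2 reviews earlier work, Section 3 sets up the problem, and Section 4 states the results. Section 5 concludes. The proofs are in the Appendix.

## 2 Background and the Related Work

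### 2.1 Guarantees for neighbor embeddings

The closest result on minimizers is that of Shaham and Steinerberger (2017). They show that global minimizers of SNE preserve well-separated clusters of equal size, in an averaged sense. Linderman and Steinerberger (2019), Arora et al. (2018) and Cai and Ma (2022) analyze t-SNE with early exaggeration on clustered data. Noack (2007) relates distances in optimal LinLog layouts to normalized cuts. Our bound differs in that it is two-sided, holds for each pair of points in arbitrary data, and covers all levels of the hierarchy at once.

Recent work on the t-SNE landscape is mostly cautionary. Bergam et al. (2025) prove that no stationary embedding can display an extreme outlier. Haridas and Murray (2026) construct families of symmetric critical points that can distort the data.

### 2.2 Hierarchies, annealing and extra dimensions

Single linkage is determined by a minimum spanning tree (Gower & Ross, 1969), and we use its description as an ultrametric (Carlsson & Mémoli, 2010). Shiebler (2020) factors manifold learning objectives through hierarchical clustering functors. Carreira-Perpiñán (2010) follows an embedding as the repulsion increases, and Kendrick (2025) studies the path of t-SNE embeddings as the kernel varies. These works do not identify the distances at a minimizer.

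Vladymyrov (2019) observes that points held in place by repulsion can escape through an additional dimension. Our threshold comes from the argument behind Earnshaw's theorem (Earnshaw, 1842): a potential with negative Laplacian has no local minimum. Balagué et al. (2013) use related second-order conditions for interaction energies.

## 3 Methodology

### 3.1 The global metric and its dendrogram

Let $x_1,\dots,x_n$ be distinct data points. Let $\hat\sigma_i$ be the root mean square distance from $x_i$ to its $K$ nearest neighbors. GLoMAP gives each edge of the symmetrized neighbor graph the length
$$\hat d_{\rm loc}(x_i,x_j)=\|x_i-x_j\|/\min\{\hat\sigma_i,\hat\sigma_j\},$$
and $\hat d_{\rm glo}$ is the resulting shortest-path metric. We assume that the graph is connected. Our positive results use only that $\hat d_{\rm glo}$ is a metric.

The *single-linkage ultrametric* is
$$u_{ij}=\min_{i=i_0,i_1,\dots,i_m=j}\ \max_k\ \hat d_{\rm glo}(x_{i_{k-1}},x_{i_k}).$$
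Its nonzero values are the *merge heights* $h_1\le\dots\le h_{n-1}$, which are the edge lengths of a minimum spanning tree. We put $h_0=0$.

### 3.2 The loss and its stable embeddings

For $Z=(z_1,\dots,z_n)$ with $z_i\in\mathbb R^d$, and parameters $\tau,a,b,\lambda>0$, set
$$\mu_{ij}=e^{-\hat d_{\rm glo}(x_i,x_j)/\tau},\qquad q_{ij}=\big(1+a\|z_i-z_j\|^{2b}\big)^{-1},$$
$$\mathcal L_\tau(Z)=-\sum_{i<j}\big[\mu_{ij}\log q_{ij}+\lambda(1-\mu_{ij})\log(1-q_{ij})\big].$$
The defaults are $b=0.8951$ and $\lambda=1$. The loss is real analytic on configurations of distinct points. It tends to infinity at collisions and as the diameter grows, so a global minimizer exists.

We call $Z$ *stationary* if $\nabla\mathcal L_\tau(Z)=0$, and *stable* if the Hessian is also positive semidefinite. Every local minimizer is stable. We read the embedding through its *displayed heights*
$$\hat u_{ij}=\tau\log\big(1+a\|z_i-z_j\|^{2b}\big).$$

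With $\mu_{ii}=1$ and $\mu_{i\cdot}=\sum_{j=1}^n\mu_{ij}$, define
$$N_\tau=\max_i\frac n{\mu_{i\cdot}}\in[1,n],\qquad N=2\max\{N_\tau,\lambda,1/\lambda\}.$$

**Example 1.** If every $\hat d_{\rm glo}$-ball of radius $\tau$ contains at least a fraction $\beta$ of the data, then $N_\tau\le e/\beta$. For $M$ equally large micro clusters of diameter at most $\tau$, this gives $N_\tau\le eM$, whatever the sample size.

## 4 Theoretical Analysis

### 4.1 The single-linkage law

**Theorem 1.** *For every $b>0$ and $d\ge1$ there is a constant $C=C(b,d)$ with the following property. For any dataset and any $\tau,a,\lambda>0$, suppose that*

*(a) $Z$ is a global minimizer of $\mathcal L_\tau$, or*

*(b) $d>2b+2$ and $Z$ is stable.*

*Then*
$$\max_{i,j}|\hat u_{ij}-u_{ij}|\le C\tau\log N. \tag{1}$$

**Proof.** See Sections S1.1–S1.4.

For a nonempty proper subset $A$ of the indices, define its *lifetime* as
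$${\rm life}(A)=\min_{i\in A,\,j\notin A}u_{ij}-\max_{i,j\in A}u_{ij}.$$
It is positive exactly when $A$ is a cluster of the dendrogram. Let ${\rm diam}(A)$ be the diameter of $A$ in the embedding, and let ${\rm gap}(A)$ be its distance to the other embedded points. Taking maxima and minima in (1) gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, every such $A$ satisfies*
$$N^{-2C}e^{{\rm life}(A)/\tau}\le\frac{1+a\,{\rm gap}(A)^{2b}}{1+a\,{\rm diam}(A)^{2b}}\le N^{2C}e^{{\rm life}(A)/\tau}.$$

Thus cooling isolates the single-linkage clusters and no other sets, each at an exponential rate equal to its lifetime. When coarse clusters live much longer than fine ones, this is a progression from global to local.

**Corollary 2.** *Let $d>2b+2$. Run the gradient flow of the loss through any finite sequence of temperatures, each for a prescribed time, and then keep a final temperature $\tau$ fixed. For Lebesgue-almost every initialization, the flow converges to an embedding that satisfies (1).*

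**Proof.** See Section S1.5.

**Example 2.** The order of the error in (1) cannot be improved. Take $n$ equally spaced points on a circle, with $K=2$ and $\tau=\lambda=1$. Then $u_{ij}=1$ for $i\neq j$, and $\mu_{i\cdot}<3$. Stationarity under dilations gives $\sum_{i<j}q_{ij}=\sum_{i<j}\mu_{ij}$, so some $q_{ij}\le2/(n-1)$. For that pair, $\hat u_{ij}-u_{ij}\ge\log N-O(1)$.

**Remark 1.** Replacing $\hat d_{\rm glo}$ by $\hat d_{\rm loc}$ does not change $u$, since no edge of a shortest path is longer than the path. The displayed hierarchy is therefore decided by the locally rescaled edges. On the scale of (1), the shortest-path search affects only the error term.

### 4.2 Low embedding dimensions

For the default kernel, $2b+2=3.7902$. The next theorem shows that Theorem 1(b) then fails in each of the dimensions one, two and three.

**Theorem 2.** *Let $1\le d<2b+2$, $a,\lambda>0$ and $\varepsilon\in(0,1)$. There are a Euclidean dataset of size $n=n(b,d)$ with a distinguished point $x_0$, a temperature $\tau_0>0$, a continuous function $\zeta>0$, and sets of embeddings $\Omega_\tau$ with nonempty interior, such that the following hold for $K=n-1$ and $0<\tau\le\tau_0$.*

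*(a) Every embedding in $\Omega_\tau$ has $\hat u_{0j}\le\varepsilon u_{0j}$ for all $j$.*

*(b) $\Omega_\tau$ contains a local minimizer of $\mathcal L_\tau$.*

*(c) For every $C^1$ schedule $\tau(t)\in(0,\tau_0]$ with $|\dot\tau|\le\zeta(\tau)$, the flow $\dot Z=-\nabla\mathcal L_{\tau(t)}(Z)$ started in $\Omega_{\tau(0)}$ lies in $\Omega_{\tau(t)}$ for all $t\ge0$.*

**Proof.** See Section S1.6.

Here $n$ is fixed while $\tau\to0$, so (1) fails with any function of $n$ in place of $C\log N$. In the construction, a distant outlier is caged by $d+1$ clusters that merge at the same height. For $d\ge2$, a tie or near tie between merge heights is necessary for such a failure.

**Theorem 3.** *Let $d\ge2$ and $\bar N=2\max\{n,\lambda,1/\lambda\}$. There are constants $C,C_1$, depending only on $b$ and $d$, such that if*
$$\min_{1\le k\le n-1}(h_k-h_{k-1})\ge C_1\tau\log\bar N,$$
*then every stable embedding satisfies $\max_{i,j}|\hat u_{ij}-u_{ij}|\le C\tau\log\bar N$.*

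**Proof.** See Section S1.7.

In particular, for a fixed dataset with distinct merge heights, the displayed heights of all planar local minimizers converge to $u$ as $\tau\to0$.

## 5 Conclusion

On a logarithmic scale, the tempered GLoMAP loss performs single-linkage clustering. Above dimension $2b+2$, every stable embedding displays this hierarchy. Below it, the outcome can depend on the initialization however slowly one cools.

Several questions remain. We do not settle the boundary case $d=2b+2$, which does not occur for the default kernel. The constants are not optimized, and we do not claim that (1) is numerically tight on the default schedule. The results concern the full loss and its gradient flow. Clipped stochastic updates and the network constraint of iGLoMAP would need a separate analysis.

## References

- Arora, S., Hu, W., Kothari, P. (2018). An analysis of the t-SNE algorithm for data visualization. *COLT*.
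- Balagué, D., Carrillo, J. A., Laurent, T., Raoul, G. (2013). Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209.
- Bergam, N., Snoeck, S., Verma, N. (2025). t-SNE exaggerates clusters, provably. arXiv:2510.07746.
- Cai, T. T., Ma, R. (2022). Theoretical foundations of t-SNE for visualizing high-dimensional clustered data. *JMLR* 23.
- Carlsson, G., Mémoli, F. (2010). Characterization, stability and convergence of hierarchical clustering methods. *JMLR* 11.
- Carreira-Perpiñán, M. Á. (2010). The elastic embedding algorithm for dimensionality reduction. *ICML*.
- Earnshaw, S. (1842). On the nature of the molecular forces which regulate the constitution of the luminiferous ether. *Trans. Camb. Phil. Soc.* 7.
- Gower, J. C., Ross, G. J. S. (1969). Minimum spanning trees and single linkage cluster analysis. *Appl. Statist.* 18.
- Haridas, N., Murray, R. (2026). On the abundance of critical points of the t-SNE energy. arXiv:2609.04379.
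- Kendrick, J. (2025). The tree-SNE tree exists. arXiv:2510.15014.
- Kim, J., Wang, X. (2024). Inductive global and local manifold approximation and projection. arXiv:2406.08097.
- Kobak, D., Linderman, G. (2021). Initialization is critical for preserving global data structure in both t-SNE and UMAP. *Nat. Biotechnol.* 39.
- Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.
- Linderman, G., Steinerberger, S. (2019). Clustering with t-SNE, provably. *SIAM J. Math. Data Sci.* 1.
- Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna.
- McInnes, L., Healy, J., Melville, J. (2018). UMAP: Uniform manifold approximation and projection for dimension reduction. arXiv:1802.03426.
- Noack, A. (2007). Energy models for graph clustering. *J. Graph Algorithms Appl.* 11.
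- Shaham, U., Steinerberger, S. (2017). Stochastic neighbor embedding separates well-separated clusters. arXiv:1702.02670.
- Shiebler, D. (2020). Functorial manifold learning. Preprint.
- van der Maaten, L., Hinton, G. (2008). Visualizing data using t-SNE. *JMLR* 9.
- Vladymyrov, M. (2019). No pressure! Addressing the problem of local minima in manifold learning algorithms. arXiv:1906.11389.

# Appendix

## S1 Proofs of Theorems and Corollaries

Rescale the embedding so that $a=1$. Write $p=2b$, $r_{ij}=\|z_i-z_j\|$ and $q(r)=1/(1+r^p)$. The letter $C$ denotes constants that depend only on $b,d$ and may change from line to line. Since $N\ge2$, constant factors can be absorbed into $N^C$.

### S1.1 First- and second-order conditions

A pair with affinity $\mu$ contributes
$$\phi(r)=\mu\log(1+r^p)+\lambda(1-\mu)\log(1+r^{-p})$$
to the loss. We call the two terms attraction and repulsion. Put
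$$\gamma=\mu+\lambda(1-\mu)\in[1/N,N],\qquad F=\mu-\gamma q.$$
Then $r\phi'=pF$ and $rF'=p\gamma q(1-q)$. At a stationary embedding, any vectors $v_1,\dots,v_n$ satisfy
$$\sum_{i<j}(\mu_{ij}-\gamma_{ij}q_{ij})\,w_{ij}=0,\qquad w_{ij}=\frac{\langle v_i-v_j,z_i-z_j\rangle}{r_{ij}^2}. \tag{S1}$$

Regard $\phi$ as a radial function of $z\in\mathbb R^d$. For a unit vector $e$ and $\omega=\langle z,e\rangle/r$,
$$\frac{r^2}{p}\,\partial_e^2\phi=F+\omega^2\big(p\gamma q(1-q)-2F\big). \tag{S2}$$
Let $\kappa=d-2-p$. Summing (S2) over an orthonormal basis gives $\Delta\phi\le-pD$, where
$$D=\frac{\kappa\gamma q-(d-2)\mu}{r^2}.$$
Test the Hessian on the displacements $\chi_ie$, for real numbers $\chi_i$, and sum over the basis. At a stable embedding this gives
$$\sum_{i<j}(\chi_i-\chi_j)^2D_{ij}\le0. \tag{S3}$$

Suppose now that $\kappa>0$, $\rho\ge1$ and $\mu\le\kappa\rho^{-p}/(4dN)$. For $r\le\rho$ we have $\gamma q\ge\rho^{-p}/(2N)$, and hence $\mu\le\kappa\gamma q/(2d)$. Therefore
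$$D\ge\frac{\kappa\gamma q}{2r^2}\quad(r\le\rho),\qquad D\ge-\kappa\rho^{-p-2}\quad(r>\rho). \tag{S4}$$
Also $|F|\le\gamma q$ in the first range and $|F|\le N\rho^{-p}$ in the second. So for all $r>0$,
$$\frac{|F|}r\le\frac{2\rho}\kappa D+2N\rho^{-p-1}. \tag{S5}$$

### S1.2 Stationary embeddings

**Lemma 1.** *At a stationary embedding, for all $R>0$,*
$$W(R):=n^{-2}\sum_{i,j}\mu_{ij}\mathbf 1\{r_{ij}>R\}\le N^CR^{-p}.$$

**Proof.** Fix $\delta>0$ and $M\ge2N$. Call $i$ *crowded* if at least $n/M$ points lie within distance $\delta$ of $z_i$. A maximal family of crowded points with mutual distances greater than $2\delta$ has at most $M$ members. Consider the closed balls of radius $3\delta$ about them. If $r_{ij}\le\delta$ and $i$ is crowded, then $z_i$ and $z_j$ lie in a common ball.

Let $G_l$ be the projection of these balls onto the $l$th coordinate axis. It has length at most $6M\delta$. In (S1), let the $l$th coordinate of $v_i$ be $\int_0^{z_{il}}\mathbf 1\{t\notin G_l\}\,dt$. Then:

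- $0\le w_{ij}\le1$ for all pairs;
- $w_{ij}\ge1/2$ if $r_{ij}\ge12\sqrt d\,M\delta$;
- $w_{ij}=0$ if $r_{ij}\le\delta$ and one of $i,j$ is crowded.

An uncrowded $i$ has $\sum_{j:r_{ij}>\delta}\mu_{ij}\ge n/N-n/M\ge n/(2N)$. So at most $2NW(\delta)n$ indices are uncrowded. The number of ordered uncrowded pairs with $r_{ij}\le\delta$ is therefore at most $n^2\min\{1/M,4N^2W(\delta)^2\}$. Now (S1) gives
$$W(12\sqrt d\,M\delta)\le2N\big[\delta^{-p}+\min\{1/M,\,4N^2W(\delta)^2\}\big]. \tag{S6}$$

Put $L=24\sqrt d\,N$. Taking $M=\delta^p=64N^4L^p$ in (S6) gives a radius $R_0\le N^C$ with $W(R_0)\le1/(16N^3L^p)$. Next take $M=2N$ and $\delta\ge R_0$, and write $V(R)=R^pW(R)$. Since $W$ is nonincreasing,
$$V(L\delta)\le2NL^p+8N^3L^pW(\delta)V(\delta)\le2NL^p+\tfrac12V(\delta).$$
The function $V$ is bounded, and $V(R)\le(LR_0)^p$ for $R\le LR_0$. Hence $\sup V\le\max\{(LR_0)^p,4NL^p\}\le N^C$. ∎

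We next attach to each point an *anchor*, near which most of its affinity is located. Let $\pi_i(j)=\mu_{ij}/\mu_{i\cdot}$.

**Lemma 2.** *At a stationary embedding there are points $c_i\in\mathbb R^d$ and numbers $1\le P,Q\le N^C$ such that:*

*(i) $\sum_j\pi_i(j)\|z_j-c_i\|^{p/2}\le P^{p/2}/2$. Consequently $B_i=\{j:\|z_j-c_i\|\le P\}$ satisfies $\sum_{j\in B_i}\mu_{ij}\ge\mu_{i\cdot}/2\ge n/(2N)$.*

*(ii) The anchors $c_i$ are covered by at most $2N$ balls of radius $2P$.*

*(iii) $\|c_i-c_j\|\le Q\,e^{u_{ij}/(p\tau)}$.*

**Proof.** The triangle inequality gives $\mu_{ki}\mu_{ij}\mu_{jl}\le\mu_{kl}$. Thus, for independent $k\sim\pi_i$ and $l\sim\pi_j$,
$$\Pr(r_{kl}>R)\le N^2W(R)/\mu_{ij}\le N^CR^{-p}/\mu_{ij}. \tag{S7}$$
For $j=i$, integration gives $\mathbb E\,r_{kl}^{p/2}\le N^C$. Take $c_i=z_k$ for the $k$ with the smallest conditional expectation. With Markov's inequality, this proves (i). Each $B_i$ has at least $n/(2N)$ elements, so a maximal family of anchors with mutual distances greater than $2P$ proves (ii).

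By (i), $r_{kl}\ge\|c_i-c_j\|-2P$ with probability at least $1/4$. So (S7) gives $\|c_i-c_j\|\le N^C\mu_{ij}^{-1/p}$ for all pairs. Along a chain attaining $u_{ij}$, consecutive anchors are therefore within $N^Ce^{u_{ij}/(p\tau)}$ of each other. Project them onto the line through $c_i$ and $c_j$. By (ii), the projections lie in at most $2N$ intervals of length $4P$. These leave at most $2N$ gaps in the segment $[c_i,c_j]$, and each gap is crossed by a single step of the chain. Adding the lengths proves (iii). ∎

### S1.3 No point strays from its anchor

The preceding lemmas control all but a small fraction of the points. The next lemma removes the exceptions.

**Lemma 3.** *Under either assumption of Theorem 1, $H:=\max_i\|z_i-c_i\|\le N^C$.*

**Proof under (a).** Let $i$ attain the maximum, and assume $H>P$. By Lemma 2(i), the terms of the loss involving $i$ sum to at least $\frac12\mu_{i\cdot}\log(1+(H-P)^p)$.

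Move $z_i$ to $z=c_i+te$, where $e$ is a unit vector and $t$ is uniform on $[0,R]$. With $\alpha=\min\{p,1\}/2$, we have $\log(1+x^{-p})\le Cx^{-\alpha}$. The expected new repulsion is therefore at most $CNnR^{-\alpha}$. So for some $R\le N^C$ and some $t$, it is at most $n/N\le\mu_{i\cdot}$. By Jensen's inequality and Lemma 2(i), the new attraction is at most
$$2\mu_{i\cdot}\log\Big(1+\sum_j\pi_i(j)\|z-z_j\|^{p/2}\Big)\le C\mu_{i\cdot}\log N.$$
Minimality gives $H\le N^C$. ∎

**Proof under (b).** Here $\kappa>0$. Put $\theta=(8Q/H)^p$ and $\rho=H^{2/(p+2)}$. We may assume
$$H\ge8P,\qquad\theta\le\frac1{4N},\qquad\theta\le\frac{\kappa\rho^{-p}}{4dN},$$
since the failure of any of these already gives $H\le N^C$.

*Step 1: the cluster of the farthest point.* Let $o$ attain the maximum. Translate so that $c_o=0$, and put $e=z_o/H$ and $t_i=\langle z_i,e\rangle$. Let $A=\{i:\exp(-u_{oi}/\tau)\ge\theta\}$. Then $\mu_{ij}<\theta$ for $i\in A$ and $j\notin A$.

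For $i\in A$, Lemma 2 gives $\|c_i\|\le H/8$, and hence
$$\|z_i\|\le\frac{9H}8,\qquad\|z_j\|\le\frac H4\ \ (j\in B_i),\qquad\sum_{j\in B_i\cap A}\mu_{ij}\ge\frac n{4N}. \tag{S8}$$
Let $T=\{i\in A:t_i\ge H/2\}$, which contains $o$. Each $i\in T$ is at distance at least $H/4$ from all of $B_i$. By Lemma 1,
$$|T|\le2NnW(H/5)\le N^CnH^{-p}. \tag{S9}$$

*Step 2: a cutoff.* We choose a level by the standard device of a penalized maximum. Let $\nu(t)=\#\{i\in T:t_i\ge t\}$. Let $t_*$ maximize the upper semicontinuous function
$$t+\frac H8\big(\nu(t)/|T|\big)^{1/3}\qquad\text{over }t\le H.$$
Put $\nu_*=\nu(t_*)\ge1$ and $\delta=\frac H8(\nu_*/|T|)^{1/3}\le H/8$. Comparison with $t=H$ gives $t_*\ge H-\delta$. Comparison with $t=t_*-x$ gives
$$\nu(t_*-x)\le|T|\big(8(\delta+x)/H\big)^3\qquad(x\ge0). \tag{S10}$$
Put $y_j=\delta+(t_*-t_j)_+$. By (S10), at most $|T|\min\{1,(8y/H)^3\}$ indices $j\in T$ have $y_j\le y$. Integrating this bound,
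$$\sum_{j\in T}y_j^{-s}\le C|T|H^{-s}\qquad(s=1,2). \tag{S11}$$

Define $\chi_i=\min\{1,(t_i-t_*+\delta)_+/\delta\}$ for $i\in A$, and $\chi_i=0$ otherwise. Let $S=\{i:\chi_i>0\}$. Every $i\in S$ has $t_i>3H/4$, and (S10) gives $|S|\le8\nu_*$. For $i\in S$,
$$\frac{|\chi_i-\chi_j|}{r_{ij}}\le\frac3{y_j}\quad(j\in T,\ j\ne i),\qquad r_{ij}\ge\frac H4\quad(j\in A\setminus T). \tag{S12}$$
For the first inequality, use the Lipschitz constant $1/\delta$ when $y_j\le3\delta$. Otherwise use $r_{ij}\ge y_j-2\delta\ge y_j/3$.

*Step 3: stability bounds the force from outside $A$.* For pairs inside $A$ we use $D_{ij}\ge-d/r_{ij}^2$. Then (S3), (S11) and (S12) give
$$\sum_{i\in S,\,j\notin A}\chi_i^2D_{ij}\le C\nu_*nH^{-2}.$$
Inequality (S5) applies to every pair in this sum. Since $\rho H^{-2}=\rho^{-p-1}=H^{-1-p/(p+2)}$, we obtain
$$\sum_{i\in S,\,j\notin A}\chi_i^2\frac{|F_{ij}|}{r_{ij}}\le CN\nu_*nH^{-1-p/(p+2)}. \tag{S13}$$

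*Step 4: force balance.* Use (S1) with $v_i=\chi_i^2e$. Pairs with exactly one index in $A$ contribute at most (S13) in absolute value. For pairs inside $A$, monotonicity of the cutoff gives $0\le w_{ij}\le2|\chi_i-\chi_j|/r_{ij}$. By (S9), (S11) and (S12),
$$\sum_{\{i,j\}\subset A}\gamma_{ij}q_{ij}w_{ij}\le CN\nu_*\big(|T|/H+nH^{-p-1}\big)\le N^C\nu_*nH^{-1-p}.$$
There are $\nu_*$ indices $i$ with $\chi_i=1$. For such $i$ and $j\in B_i\cap A$, (S8) gives $\chi_j=0$, $t_i-t_j\ge5H/8$ and $r_{ij}\le11H/8$. So $w_{ij}\ge1/(4H)$, and
$$\sum_{\{i,j\}\subset A}\mu_{ij}w_{ij}\ge\frac{\nu_*n}{16NH}.$$
Inserting these three bounds in (S1) yields $1\le N^CH^{-p/(p+2)}$. ∎

### S1.4 Proof of Theorem 1

Lemmas 2(iii) and 3 give
$$r_{ij}\le N^Ce^{u_{ij}/(p\tau)}, \tag{S14}$$
and hence $\hat u_{ij}\le u_{ij}+C\tau\log N$.

For the other direction, fix $i\ne j$ and put $\theta=e^{-u_{ij}/\tau}$. We must show $q_{ij}\le N^C\theta$, so we may assume $\theta<1/(2N)$. Let $A=\{k:u_{ik}<u_{ij}\}$, and call the pairs in $A\times A^c$ *cross pairs*. Their affinities are at most $\theta$.

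The sets $\{k:\mu_{ik}\ge1/(2N)\}$ and $\{l:\mu_{jl}\ge1/(2N)\}$ each have at least $n/(2N)$ elements. They lie in $A$ and $A^c$ respectively. By (S14), they are embedded within $N^C$ of $z_i$ and $z_j$. Therefore
$$\text{at least }n^2/(4N^2)\text{ cross pairs have }r_{kl}\le\ell:=r_{ij}+N^C. \tag{S15}$$
Since $1\le\ell^p\le N^C/q_{ij}$, it suffices to prove $\ell^{-p}\le N^C\theta$.

**Case (b).** Let $\rho^p=\kappa/(4dN\theta)$. If $\ell\ge\rho$, we are done. Otherwise apply (S3) with $\chi=\mathbf 1_A$. By (S4) and (S15),
$$0\ge\frac{n^2}{4N^2}\cdot\frac{\kappa}{4N}\,\ell^{-p-2}-n^2\kappa\rho^{-p-2}.$$
Thus $\ell\ge N^{-C}\rho$, as required.

**Case (a).** By Lemmas 2(ii) and 3, the embedding is covered by at most $2N$ balls of radius $P'\le N^C$. Put $R=\theta^{-1/p}$. If $R\le P'$, we are done. Otherwise the differences of first coordinates lie in at most $4N^2$ intervals of length $4R$. So there is $t\in[0,25N^2R]$ such that translating $A$ by $t$ along the first axis makes every cross distance at least $R$. Only cross pairs are affected by this move.

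The repulsion of a cross pair is at least $q_{kl}/N$ before the move and at most $N\theta$ after it. For its attraction, note that
$$\frac{1+(r+t)^p}{1+r^p}\le2^p\big(1+t^pq(r)\big)\le N^C\big(1+q(r)/\theta\big).$$
Since $\log(1+x)\le\log(2N)+x/(2N)$, the attraction increases by at most $C\theta\log N+q_{kl}/(2N)$. Minimality now gives $\sum_{\rm cross}q_{kl}\le n^2N^C\theta$. By (S15), $q(\ell)\le N^C\theta$. ∎

### S1.5 Proof of Corollary 2

We use two published results. First, a gradient trajectory of a real analytic function that stays in a compact subset of its domain converges to a stationary point (Łojasiewicz, 1984). Second, for a $C^1$ self-map of a manifold with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

At fixed temperature, the flow preserves the centroid and decreases the loss. It therefore stays in a compact set of collision-free configurations, and converges. At a stationary point, the time-one map has derivative $\exp(-\nabla^2\mathcal L_\tau)$. So the limit is stable for almost every start of the last stage. The earlier stages are local diffeomorphisms, under which preimages of null sets are null. Theorem 1(b) completes the proof. ∎

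### S1.6 Proof of Theorem 2

*The data.* Let $\Lambda=2/\varepsilon$, and let $m\ge2$ be chosen below. Using mutually orthonormal vectors $e_0,e_k,e_{kl}$, put
$$x_0=\sqrt{\Lambda^2-1/2}\;e_0,\qquad x_{kl}=\sqrt{3/8}\;e_k+\sqrt{1/8}\;e_{kl}\qquad(1\le k\le d+1,\ 1\le l\le m).$$
The distances are $1/2$ within a group $k$, $1$ between groups, and $\Lambda$ to $x_0$. For $K=n-1$, all the $x_{kl}$ have the same scale $\hat\sigma$, which is smaller than that of $x_0$. So $\hat d_{\rm glo}$ is a constant multiple of the Euclidean distance. We absorb this constant into $\tau$, so that $u_{0j}=\Lambda$.

*Two limiting energies.* Let $f(s)=p\log s+s^{-p}$, whose unique minimum is at $s=1$. For $y\in(\mathbb R^d)^m$ with $\sum_ly_l=0$, and $\xi\in(\mathbb R^d)^{d+1}$, define
$$E(y)=\sum_{l<l'}f(\|y_l-y_{l'}\|),\qquad G=m^2G_1+mG_2,$$
$$G_1(\xi)=\sum_{k<k'}f(\|\xi_k-\xi_{k'}\|),\qquad G_2(\xi)=\sum_k\|\xi_k\|^{-p}.$$
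The minimizers of $G_1$ are the regular simplices of side one. Let $\xi^\circ$ be one centered at the origin, with circumradius $s_0$. Under translations of $\xi^\circ$, the function $G_2$ has zero gradient and Hessian
$$p(d+1)s_0^{-p-2}\Big(\frac{p+2}d-1\Big)I.$$
This is positive definite because $d<p+2$.

Let $U$ be the set of $\xi$ whose centroid has norm at most $\eta$ and whose side lengths are within $\eta$ of one. For small $\eta$, the set $U$ is compact and $G_1,G_2$ are smooth near it. Moreover $G_2>G_2(\xi^\circ)$ on the part of $\partial U$ where $G_1$ is minimal, and hence on a neighborhood of that part. On the rest of $\partial U$, the function $G_1$ exceeds its minimum by a fixed amount. So we can fix $m=m(b,d)$ with $\min_{\partial U}G>G(\xi^\circ)$.

By Sard's theorem, choose a regular value $G^*$ of $G$ strictly between these two numbers, and a regular value $E^*>\min E$ of $E$. The sets
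$$\Xi=\{\xi\in U:G(\xi)\le G^*\},\qquad Y=\{y:E(y)\le E^*\}$$
are compact and have nonempty interior. The respective gradients do not vanish on their boundaries.

*The trap.* Put $\theta_1=e^{-1/(2\tau)}$, $\theta_2=e^{-1/\tau}$, and $R_s=(\lambda/\theta_s)^{1/p}$ for $s=1,2$. Let $\Omega_\tau$ consist of the embeddings
$$z_{kl}=z_0+R_2\xi_k+R_1y^k_l,\qquad z_0\in\mathbb R^d,\quad\xi\in\Xi,\quad y^1,\dots,y^{d+1}\in Y.$$
As $\tau\to0$, we have $R_1/R_2\to0$ and $\hat u_{0j}\to1$ uniformly on $\Omega_\tau$. This proves (a).

From $r\phi'=pF$, the following limits hold locally uniformly in $s>0$:

- $R_1\phi'(R_1s)/\theta_1\to f'(s)$ for pairs within a group;
- $R_2\phi'(R_2s)/\theta_2\to f'(s)$ for pairs from different groups;
- $R_2\phi'(R_2s)/\theta_2\to-ps^{-p-1}$ for pairs containing $x_0$.

Let $\zeta(\tau)=\tau^3\theta_2R_2^{-2}$. If $|\dot\tau|\le\zeta(\tau)$, then $\dot R_1/R_1$ and $\dot R_2/R_2$ are $o(\theta_2R_2^{-2})$. Also $\theta_2/R_2=o(\theta_1/R_1)$, and the forces within a group cancel in the motion of its centroid. Hence, uniformly on $\Omega_\tau$, the flow satisfies
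$$\dot y^k=-\theta_1R_1^{-2}\big[\nabla E(y^k)+o(1)\big],$$
$$\dot\xi_k=-\theta_2R_2^{-2}\Big[\frac1m\nabla_kG+\sum_{k'}\nabla_{k'}G+o(1)\Big].$$
The sum over $k'$ accounts for the motion of $z_0$. For small $\tau_0$, it follows that $E(y^k)$ strictly decreases whenever $y^k\in\partial Y$. Likewise, whenever $\xi\in\partial\Xi$,
$$\frac{d}{dt}G=-\theta_2R_2^{-2}\Big[\frac1m\|\nabla G\|^2+\Big\|\sum_k\nabla_kG\Big\|^2+o(1)\Big]<0.$$
This proves (c).

Finally, $\Omega_\tau$ is compact modulo translations, so $\mathcal L_\tau$ attains a minimum on it. From a boundary point, the flow at constant $\tau$ moves, stays in $\Omega_\tau$, and lowers the loss. The minimum is therefore interior, which proves (b). ∎

### S1.7 Proof of Theorem 3

Letting $R\uparrow r_{ij}$ in Lemma 1 gives $r_{ij}^p\le n^2N^C/\mu_{ij}$. Summing along a chain with fewer than $n$ steps gives
$$r_{ij}\le\bar N^Ce^{u_{ij}/(p\tau)}, \tag{S16}$$
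which is the upper bound on $\hat u_{ij}$.

For the lower bound, put $C_2=2(3p+7)$. We prove by induction on $k$ that
$$q_{ij}\le C_2\bar N^3e^{-h_k/\tau}\qquad\text{whenever }u_{ij}\ge h_k. \tag{S17}$$
For $k=1$, this follows from (S1) with $v_i=z_i$.

Assume (S17) for some $k<n-1$. Call the classes of the relation $u_{ij}<h_k$ *blocks*. The merge heights are distinct, so exactly two blocks merge at height $h_k$. Call a pair *far* if $u_{ij}\ge h_{k+1}$. Far pairs have affinity at most $\theta=e^{-h_{k+1}/\tau}$. Let $r_*$ be their least embedded distance, and let $q_*=q(r_*)$.

By (S16), each block has diameter at most $\bar N^Ce^{h_{k-1}/(p\tau)}$. By (S17), $1+r_*^p\ge e^{h_k/\tau}/(C_2\bar N^3)$. So for large $C_1$, every block has diameter at most $\eta r_*$, where $\eta=1/(4(p+2)\bar N^4)$.

Choose one embedded point in each block, and let $z_i'$ be the one chosen in the block of $i$. Since $d\ge2$, there is a unit vector $e$ orthogonal to the segment joining the chosen points of the two merging blocks. Use (S1) with $v_i=\langle z_i',e\rangle e$. Only far pairs contribute. For them $|w_{ij}-\omega_{ij}^2|\le2\eta$, where $\omega_{ij}=\langle z_i-z_j,e\rangle/r_{ij}$. Thus
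$$\sum_{\rm far}\gamma_{ij}q_{ij}\omega_{ij}^2\le3n^2\theta+2\eta\bar N^3q_*. \tag{S18}$$

Next displace each class of the relation $u_{ij}\le h_k$ by $\pm e$, with independent uniform signs. Averaging the second variation gives $\sum_{\rm far}\partial_e^2\phi_{ij}\ge0$. By (S2),
$$\frac{r^2}p\,\partial_e^2\phi\le\mu-\gamma q+(p+2)\gamma q\omega^2.$$
Together with (S18), this yields
$$\frac{q_*}{\bar Nr_*^2}\le\sum_{\rm far}\frac{\gamma_{ij}q_{ij}}{r_{ij}^2}\le\frac{(3p+7)n^2\theta+2(p+2)\eta\bar N^3q_*}{r_*^2}.$$
By the choice of $\eta$, the last term of the numerator equals $q_*/(2\bar N)$. Hence $q_*\le C_2\bar N^3\theta$, which is (S17) for $k+1$. Applying (S17) with $h_k=u_{ij}$ gives $\hat u_{ij}\ge u_{ij}-C\tau\log\bar N$. ∎
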